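\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\PE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prox}{\operatorname{Prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assG}{Assumption G}
\newtheorem*{assN}{Assumption N}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Overfitting in algorithm unrolling models]{A sharp threshold for overfitting in Bayesian algorithm unrolling models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A gradient descent network (GDN) solves an inverse problem by running $D'$ steps of proximal gradient descent with a learned proximal map. Atchad\'e, Liu and Zhu bounded the error of a spike-and-slab posterior on these networks by $D'/\sqrt n$ in the parametric case. They left open whether depth really causes overfitting. We show that the answer depends on how the variance $\sigma^2$ used in the likelihood compares with the true noise level $\bar\sigma^2$. Take any nonzero linear forward map, Gaussian noise, an isotropic Gaussian signal, and a fixed, sufficiently wide ReLU network unrolled at least logarithmically many times. If $\sigma<\bar\sigma$, by however little, the error of a posterior draw is of exact order $\min(1,\sqrt{D'/n})$. If $\sigma>\bar\sigma$, it is $O(\sqrt{\log(n)/n})$ uniformly in the depth. At $\sigma=\bar\sigma$, for networks with logarithmically many layers, the posterior tail extends to $\min(\sqrt{D'/n},n^{-1/4})$ and no further, up to logarithms. The lower bounds come from showing that, on a set of weights of substantial prior mass, a GDN acts as a random hash function of its input.
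\end{abstract}

\maketitle

\section{Introduction}

Consider a data set $\D=\{(x_i,y_i),\,1\le i\le n\}$ of independent pairs. The signal $x_i\in\RR^d$ has an unknown density proportional to $e^{-\R}$, and the measurement $y_i$ has a known conditional density $e^{-f(\cdot|x_i)}$. The goal is to learn the reconstruction map
\[
g(y)=\operatorname*{argmin}_{x\in\RR^d}\,[f(y|x)+\R(x)].
\]
For known convex $\R$ one could compute $g(y)$ by iterating
\[
F_y(x)=\Prox^{\gamma\R}\big(x-\gamma\nabla_xf(y|x)\big).
\]
A gradient descent network (GDN) replaces the proximal map by a neural network $H_W$ and stops after $D'$ iterations. This gives a function $g_W$, which is fitted by regressing the $x_i$ on the $y_i$.

\subsection{Depth and overfitting}
All iterations share the same weights, so increasing $D'$ adds no parameters. It is therefore not clear that depth should have a statistical price.

Atchad\'e, Liu and Zhu \cite{ALZ} studied the posterior formed from a spike-and-slab prior on $W$ and a Gaussian likelihood with variance $\sigma^2$. They assume that the residuals $\xi_i=x_i-g(y_i)$ are conditionally centered and sub-Gaussian with parameter $\bar\sigma\le\sigma$. Up to logarithms, they obtain the contraction rate
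\begin{equation}\label{eq:ALZ}
(D')^{1+\beta_2/2}\,n^{-1/(2+\beta_2)},
\end{equation}
where $O(\epsilon^{-\beta_2})$ weights suffice to approximate the proximal map to accuracy $\epsilon$. For a simple proximal map the rate is $D'/\sqrt n$. They interpret the growth in $D'$ as overfitting, support this with experiments, and point out that a matching lower bound is missing.

\subsection{Main contributions}
We determine the effect of depth on this posterior in Gaussian linear inverse problems. For $D'\ge C\log n$ and, for instance, an isotropic signal, the results are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
& squared error & sense\\
\hline
$\sigma>\bar\sigma$ & $O(\log(n)/n)$ & typical draw, uniformly in $D'$\\
$\sigma=\bar\sigma$ & $\min(D',\sqrt n)/n$ & posterior tail, sharp up to logarithms\\
$\sigma<\bar\sigma$ & $\min(D',n)/n$ & typical draw, sharp up to constants\\
\hline
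\end{tabular}
\end{center}
The first and last rows concern a fixed ReLU network $H_W$, and one hidden layer is enough. The middle row uses $O(\log n)$ layers of fixed width.

The last row is the main result. It shows that overfitting with depth is real, and that it makes the posterior inconsistent when $D'\ge n$, although the number of parameters is fixed. It also shows that the exponent of $D'$ in the error is $1/2$. The phenomenon begins exactly where the condition $\sigma\ge\bar\sigma$ of \cite{ALZ} ends. When $\sigma>\bar\sigma$, we show that the depth factor in (\ref{eq:ALZ}) can be removed for general forward models with strongly convex $\R$. The other two rows show how far that improvement can go.

\subsection{Related work}
Upper bounds on the generalization error of unfolded thresholding algorithms are given in \cite{SBR,SARE}. It is classical that iteration can increase the capacity of a network with few parameters \cite{KS}; see also the bit-extraction constructions in \cite{BHLM}. The closest recent results concern looped networks. Tian and Shen \cite{TS} prove risk bounds whose estimation term is, up to logarithms, the number of parameters times the number of iterations, divided by $n$. The preprint \cite{Loop} shows that fitting a looped network with $S$ bits of weights and at least $S$ iterations can incur a risk of order $S/n$, even at affine targets.

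Capacity does not decide the behavior of a posterior. The function class is the same in the first and last rows above. A posterior must pay in prior mass for every bit it uses to fit noise. Fixing even a few auxiliary weights to $D'$ bits costs as much, in order of magnitude, as the likelihood gains. To reach the threshold $\bar\sigma$ we need a construction that tolerates polynomially small errors in all the weights it uses. It must also work without a clock or spare memory, since the gradient step adds the measurement to the state at every iteration. We know of no earlier lower bound for the posterior of an unrolled network.

On the Bayesian side, tempered posteriors contract under a prior mass condition alone \cite{WH,Zhang,BPY}, and our bounds for $\sigma>\bar\sigma$ use this principle. Untempered posteriors can fail under specially designed priors on oscillating densities \cite{BSW}, or under a misspecified noise model \cite{GvO}. Here the oscillating functions arise from an ordinary prior on a fixed number of weights.

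The proofs borrow the sawtooth networks of \cite{Tel}, growth estimates for expanding maps \cite{LY,CM}, the idea of affine hashing \cite{CW,ILL}, the combination of second moments with concentration \cite{Frieze}, and the counting argument of \cite{GJ}.

\subsection{Outline of the paper}
Section \ref{sec:main} states the results on GDNs. The lower bounds follow from a general theorem, given in Section \ref{sec:gen}. Section \ref{sec:end} lists what remains open. Appendix \ref{sec:proofs} contains the proofs.

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $t_+=\max(t,0)$, and $a\wedge b=\min(a,b)$. We set $\|h\|_n^2=n^{-1}\sum_i|h(y_i)|^2$ and $\|h\|_{L^2}^2=\PE|h(y_1)|^2$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $D'$. The depth $D'$ may be any function of $n$ in the stated range. ``With high probability'' means with probability tending to one as $n\to\infty$.

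\section{The effect of depth on the posterior}\label{sec:main}

\subsection{Gradient descent networks and their posterior}
The network $H_W:\RR^d\to\RR^d$ consists of $D\ge2$ affine maps separated by ReLU layers of width $p$. The vector $W\in\RR^q$ lists its weights and biases. We define $g_W(y)$ by applying
\[
x\mapsto H_W\big(x-\gamma\nabla_xf(y|x)\big)
\]
$D'$ times, starting from $x^{(0)}$.

We use the prior of \cite{ALZ}, writing $W$ for the masked parameter denoted there by $\Lambda\odot W$. Under this prior $\Pi_0$, the entries of $W$ are independent. Each is standard normal with probability $(1+q^{\mathsf u+1})^{-1}$ and zero otherwise, where $\mathsf u\ge1$ is fixed. Set $\delta_W=g_W-g$ and
\[
S(W)=n\|\delta_W\|_n^2,\qquad
L(W)=\frac1{\sigma^2}\sum_{i=1}^n\ip{\xi_i}{\delta_W(y_i)}-\frac{S(W)}{2\sigma^2}.
\]
The posterior is
\[
\Pi(\mathsf A\,|\,\D)=\frac{\Z(\mathsf A)}{\Z},\qquad
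\Z(\mathsf A)=\int_{\mathsf A}e^{L}\,d\Pi_0,\qquad \Z=\Z(\RR^q).
\]
Throughout, given $y_{1:n}$, the $\xi_i$ are independent and satisfy $\PE e^{\ip{w}{\xi_i}}\le e^{\bar\sigma^2|w|^2/2}$ for all $w$. With $\beta=\bar\sigma^2/\sigma^2$, this gives
\begin{equation}\label{eq:first}
\PE\big[e^{L(W)}\,\big|\,y_{1:n}\big]\le\exp\Big(\frac{(\beta-1)S(W)}{2\sigma^2}\Big).
\end{equation}

\subsection{Overestimating the variance}
Suppose that $\R$ is convex and that each $f(y|\cdot)$ is convex with a $\gamma^{-1}$-Lipschitz gradient. Condition on $y_{1:n}$. Let $\varrho\le1$ be a Lipschitz constant of all the maps $F_{y_i}$, and put
\[
\kappa=\sum_{k=0}^{D'-1}\varrho^k,\qquad
\varpi=\max_i|F_{y_i}^{D'}(x^{(0)})-g(y_i)|.
\]
Choose $R\ge1$ so that these exact iterations evaluate the proximal map only at points of norm at most $R-1$.

\begin{theorem}\label{thm:warm}
Let $\sigma>\bar\sigma$ and $0<\epsilon\le1/(2\kappa)$. Suppose that some $W_\star\in[-1,1]^q$ with at most $s_\star\ge1$ nonzero entries satisfies $|H_{W_\star}(z)-\Prox^{\gamma\R}(z)|\le\epsilon$ for $|z|\le R$. Then with probability at least $1-2/q$,
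\[
\Pi\Big(\|\delta_W\|_n^2>C\Big[\varpi^2+\kappa^2\epsilon^2+\frac{s_\star(D\log q+\log(R/\epsilon))}{n}\Big]\,\Big|\,\D\Big)\le\frac1q,
\]
where $C$ depends only on $\sigma,\bar\sigma,\mathsf u$. The same holds for any $1$-Lipschitz activations that fix the origin.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf:warm}.
\end{proof}

Under assumptions H1--H3 of \cite{ALZ}, and at the depths considered there, the choice $\epsilon=(n\kappa^2)^{-1/(2+\beta_2)}$ gives the rate $(\kappa^{\beta_2}/n)^{1/(2+\beta_2)}$ up to logarithms, whenever this quantity is at most $1/2$. Since $\kappa\le D'$, this improves on (\ref{eq:ALZ}). If $\R$ is strongly convex, then $\kappa\le1/(1-\varrho)$ and the depth disappears.

\subsection{Underestimating the variance}
The lower bounds hold at every instance of the following model.

\begin{assG}
We have $x_i\sim\mathbf N(0,Q^{-1})$ and $y_i\,|\,x_i\sim\mathbf N(Ax_i,v^2I)$, where $Q$ is positive definite and $A\ne0$. With $G=A^{\mathsf T}A/v^2$, the step size satisfies $0<\gamma<1/\|G\|$. The initial value is $x^{(0)}=0$.
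\end{assG}

Set
\[
\Sigma=(Q+G)^{-1},\qquad P=(I+\gamma Q)^{-1},\qquad B=I-\gamma G.
\]
Then $g(y)=\Sigma A^{\mathsf T}y/v^2$, the residual $\xi_i\sim\mathbf N(0,\Sigma)$ is independent of $y_i$, and we take $\bar\sigma^2=\|\Sigma\|$. The proximal map is $z\mapsto Pz$, which a network of width $2d$ represents exactly. This is therefore the parametric case $\beta_2=0$ of \cite{ALZ}.

The matrix $PB$ is a product of positive definite matrices, so it is diagonalizable with positive eigenvalues. Define
\[
\sigma_\star^2=\max\{\ip{e}{\Sigma e}:\ e\text{ is a unit eigenvector of }PB\}.
\]

\begin{remark}
If $Q$ commutes with $A^{\mathsf T}A$, then $\sigma_\star=\bar\sigma$. This covers an isotropic signal with an arbitrary matrix $A$, and periodic deblurring of a stationary signal. In general $\sigma_\star^2$ lies between the extreme eigenvalues of $\Sigma$. Some restriction on $\gamma$ is needed, because $g_W$ does not depend on $D'$ when $B=0$.
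\end{remark}

\begin{theorem}\label{thm:cold}
Assume G and fix $\sigma<\sigma_\star$. There is $p_0$ such that, for every fixed $D\ge2$ and $p\ge p_0$, there are constants $c,C$ with the following property. If $D'\ge C\log n$, then
\[
\Pi\Big(c\,\frac{D'\wedge n}{n}\le\|g_W-g\|_n^2\le C\,\frac{D'\wedge n}{n}\,\Big|\,\D\Big)\to1
\]
in probability. Moreover, for every $\beta'>\beta$ there is $c'>0$ such that, in probability,
\[
\Pi\Big(\|g_W-g\|_{L^2}^2\ge c'\Big(\frac{D'\wedge n}{n}\Big)^{\beta'}\,\Big|\,\D\Big)\to1.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf:cold}.
\end{proof}

Three comments are in order. (a) The target $g$ is a fixed linear map. The overfitting is produced by the architecture, and no hard instance has to be chosen. (b) The second statement shows that the effect is not confined to the training inputs. In particular, the test error stays bounded away from zero when $D'\ge n$. (c) The first experiment of \cite{ALZ} uses $\sigma^2=10^{-6}$, $v^2=10^{-3}$, and a matrix whose columns have squared norm about $100$. By the van Trees inequality, the mean conditional variance of a coordinate is at least about $10^{-5}$. That experiment therefore underestimates the variance. Its signal is not Gaussian and its depths are small, so we do not claim that the theorem explains its outcome.

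\subsection{At the threshold}
The next theorem collects upper bounds for all $\sigma$. Let $D_n=\lceil2\log_2n\rceil+1$, and read $t/0$ as $\infty$.

\begin{theorem}\label{thm:upper}
Assume G. Fix $p\ge2d$, let $2\le D\le D_n$, and let $\sigma$ range over a fixed compact subset of $(0,\infty)$. There is $C$ such that, for $D'\ge C\log n$ and $D\log n\le t\le n$, with high probability
\[
\Pi\Big(S(W)>C\min\Big\{\frac{t}{(1-\beta)_+},\ D^2D'+t,\ n(\beta-1)_++\sqrt{nt}\Big\}\,\Big|\,\D\Big)\le e^{-t}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf:upper}.
\end{proof}

\begin{theorem}\label{thm:crit}
Assume G with $\sigma_\star=\bar\sigma$. Fix $p\ge2d+2$, take $D=D_n$, and let $\sigma\in[\bar\sigma/2,\bar\sigma]$, possibly depending on $n$. There are $c,C$ such that the following holds for $D'\ge C\log n$ and $n$ large. Put $N=D'\wedge\sqrt n$ and $\mathsf A=\{\|g_W-g\|_n^2\ge cN/n\}$.
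\begin{enumerate}
\item If $\sigma=\bar\sigma$, then $\Pi(\mathsf A|\D)\ge e^{-C\log^2n}$ with probability at least $0.9$.
\item If $1-\sigma^2/\bar\sigma^2\ge C\log^2(n)/N$, then $\Pi(\mathsf A|\D)\ge1-1/n$ with probability at least $0.9$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf:crit}.
\end{proof}

The case $\sigma=\bar\sigma$ is allowed in \cite{ALZ}. In that case, consider the smallest ball around $g$ with posterior mass $1-e^{-t}$, where $t$ is a large multiple of $\log^2n$. By the last two theorems, its radius is $\min(\sqrt{D'/n},n^{-1/4})$ up to a factor $O(\log n)$. Part (2) shows that this tail becomes the bulk of the posterior after a very small change of $\sigma$. For $D'\ge\sqrt n$, a relative underestimate of order $\log^2(n)/\sqrt n$ already slows the rate to $n^{-1/4}$.

\section{A general posterior lower bound}\label{sec:gen}

In this section the class $\{g_W\}$ and the prior $\Pi_0$ are arbitrary. The $y_i$ are i.i.d., and the $\xi_i\sim\mathbf N(0,\Sigma)$ are independent of them. The next assumption says that the prior can produce small perturbations of $g$ that are nearly uncorrelated with any given function. We write $\PE_y$ for expectation over a fresh measurement.

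\begin{assN}
There are a constant $C_\star$, a unit vector $e$, numbers $\alpha,\tau\in(0,1]$, $s\ge1$ and $J,E\ge0$, and sets $\mathsf Y_0,\mathcal O$ with $\PP(y_1\notin\mathsf Y_0)\le n^{-2}$ and $\PP(y_1\in\mathcal O)\le C_\star\alpha$. There is also a random pair $(W,\varphi)$ with law $\nu$, where $\varphi$ is a real function of $y$, such that:
\begin{enumerate}
\item The law of $W$ is at most $e^J\Pi_0$, and $|\delta_W-\varphi e|\le n^{-2}$ on $\mathsf Y_0$.
\item We have $|\varphi|\le C_\star\tau\mathbf 1_{\mathcal O}$ and $\PE_y\varphi^2\ge\alpha\tau^2/C_\star$.
\item For every measurable $h$ with $|h|\le1$,
\[
\nu\big(|\PE_y[\varphi h]|>C_\star\alpha\tau/s\big)\le e^{-E}.
\]
\end{enumerate}
\end{assN}

\begin{theorem}\label{thm:gen}
Assume N, and put
\[
K=n\alpha\tau^2,\qquad\omega=s^{-1}+\tau^2,\qquad\Delta=1-\sigma^2/\ip{e}{\Sigma e}.
\]
There are $c,C$, depending only on $C_\star$, $\Sigma$ and a positive lower bound on $\sigma$, such that the following holds when $\Delta\ge0$, $K\to\infty$ and $K\le cE$.
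\begin{enumerate}
\item If $\omega K\to\infty$, then $\log\Z(S\ge cK)\ge(c\Delta-C\sqrt\omega)K-J$ with high probability.
\item If $\omega K\le c$, then $\log\Z(S\ge cK)\ge c\Delta K-J-2$ with probability at least $0.95-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:pf:gen}.
\end{proof}

By (\ref{eq:first}), a small ball around $g$ cannot contribute this much to $\Z$. The theorem thus pushes the posterior away from $g$. It applies to GDNs because $E$ grows linearly with the depth while $J$ does not grow at all.

\begin{proposition}\label{prop:N}
Assume G. There are $s_0,C_\star$, depending only on $(A,Q,v,\gamma)$, with the following property. Fix the width $p$ and consider either case below.
\begin{itemize}
\item[I.] $D$ is fixed, $s\ge s_0$ is a fixed even integer, $p\ge d+s^2+2$, $\alpha\in[n^{-1/3},1]$ and $\tau=\alpha/s$.
\item[II.] $D=D_n$, $p\ge d+2$, $\alpha=1$ and $\tau\in[n^{-1/2},1]$.
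\end{itemize}
For $D'\ge C\log n$ and $n$ large, Assumption N holds with $\ip{e}{\Sigma e}=\sigma_\star^2$, $E=D'/4$ and $J=Cq\log n$. In case II it holds with some $s\ge n$.
\end{proposition}
\begin{proof}
See Section \ref{sec:pf:N}.
\end{proof}

\subsection{Sketch of the proof of Proposition \ref{prop:N}}
We add to the proximal map a sawtooth of small height $\tau$ and large slope $s$. The exact algorithm is a contraction, so the iterates move by only $O(\tau)$. Their derivatives in $y$, however, grow exponentially. As a result, $\delta_W$ has small averages over segments of length $2^{-D'}$. This property survives polynomially small changes of the weights.

We still need exponentially many nearly orthogonal perturbations. A symmetry supplies them: a small dilation and translation of the input of a ReLU GDN can be absorbed into its biases. The next lemma shows that a random change of this kind decorrelates a rapidly oscillating function from any fixed function. It is a continuous analogue of the leftover hash lemma.

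\begin{lemma}\label{lem:hash}
Let $U$ be a random vector in $\RR^r$ whose projection on each unit vector has a density bounded by $\rho$. Let $X\in L^2(\RR^r)$, and suppose that its weak derivative $\chi$ along some unit vector belongs to $L^2(\RR^r)$. If $|h|\le1$, then
\[
\int_{\RR}\int_{\RR^r}\big(\PE[\chi(\lambda U+b)h(U)]\big)^2\,db\,d\lambda\le2\pi\rho\,\|\chi\|_2\|X\|_2,
\]
where the norms are taken with respect to Lebesgue measure.
\end{lemma}
\begin{proof}
The unitary Fourier transform in $b$ of the expectation is $\hat\chi(k)m(\lambda k)$, where $m(k)=\PE[h(U)e^{i\ip{k}{U}}]$. For $|k|=1$, the function $\lambda\mapsto m(\lambda k)$ is the Fourier integral of a function dominated by the density of $\ip{k}{U}$. Plancherel's identity and scaling give $\int|m(\lambda k)|^2d\lambda\le2\pi\rho/|k|$ for all $k\neq0$. The double integral is therefore at most $2\pi\rho\int|\hat\chi|^2/|k|\,dk$. Since $|\hat\chi|\le|k||\hat X|$, the Cauchy--Schwarz inequality finishes the proof.
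\end{proof}

\section{Concluding remarks}\label{sec:end}
Unrolling gives a network of fixed size about $D'$ effective degrees of freedom. Whether the posterior uses them is decided by the variance in the likelihood. A conservative choice of $\sigma$ thus removes the need for an upper limit on the depth, at least for the empirical loss.

Some questions remain. At exactly $\sigma=\bar\sigma$, our lower bound concerns the tail, and we do not know whether a typical draw overfits. Our constants depend on the dimension, and the width $p_0$ grows as $\sigma$ approaches $\sigma_\star$. When $Q$ and $A^{\mathsf T}A$ do not commute, we only locate the threshold in $[\sigma_\star,\bar\sigma]$. Finally, the results describe the exact posterior, and a gradient-based sampler may be slow to find the oscillating networks.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:pf:gen}
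Put $\sigma_e^2=\ip{e}{\Sigma e}$, and define vectors in $\RR^n$ by
\[
Z_i=\ip{\xi_i}{e}/\sigma_e,\qquad m_i=\sigma_e\varphi(y_i)/\sigma^2.
\]
The vector $Z$ is standard normal and independent of $y_{1:n}$. With high probability, all the $y_i$ lie in $\mathsf Y_0$, at most $2C_\star n\alpha$ of them lie in $\mathcal O$, and $\sum_i|\xi_i|\le n^{3/2}$. The second event gives $|m|^2\le CK$ for $\nu$-almost every $\varphi$. The other two give
\[
L(W)\ge\ip{Z}{m}-\tfrac12|m|^2+\tfrac\Delta2|m|^2-1,\qquad S(W)\ge c|m|^2-1.
\]
For fixed $\varphi$, the variable $|m|^2$ has mean at least $2c_1K$ and variance at most $CK$. Hence $\mathcal G=\{|m|^2\ge c_1K\}$ satisfies $\PE\nu(\mathcal G)\ge1-C/K$. With high probability,
\begin{equation}\label{eq:ZY}
\Z(S\ge cK)\ge e^{c_1\Delta K/2-J-1}\,Y,\qquad
Y=\int_{\mathcal G}e^{\ip{Z}{m}-|m|^2/2}\,d\nu.
\end{equation}
Integrating over $Z$ gives
\[
\PE[Y|y_{1:n}]=\nu(\mathcal G),\qquad
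\PE[Y^2|y_{1:n}]\le\Xi:=\iint e^{\ip{m}{m'}}\,d\nu\,d\nu.
\]
For fixed $\varphi,\varphi'$, independence of the $y_i$ and a second-order expansion give
\[
\PE e^{\ip{m}{m'}}\le\big(1+C|\PE_y[\varphi\varphi']|+C\alpha\tau^4\big)^n.
\]
The right side is always at most $e^{CK}$. Apply N(3) with $h=\varphi'/(C_\star\tau)$. Outside a set of pairs of measure $e^{-E}$, the right side is then at most $e^{C\omega K}$. If $K\le cE$ with $c$ small, it follows that
\begin{equation}\label{eq:second}
\PE\,\Xi\le e^{C\omega K}+e^{-K}.
\end{equation}

In case (2), $\PE Y\to1$ and $\operatorname{Var}Y\le e^{C\omega K}-1+o(1)$. For $c$ small, Chebyshev's inequality gives $Y\ge1/2$ with probability at least $0.95$. The claim follows from (\ref{eq:ZY}).

In case (1), Markov's inequality and (\ref{eq:second}) show that, with high probability, $y_{1:n}$ satisfies
\[
\nu(\mathcal G)\ge1/2,\qquad\Xi\le e^{C\omega K},\qquad|m|^2\le CK\quad\nu\text{-a.s.}
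\]
Condition on such a design. The Paley--Zygmund inequality gives $\PP(Y\ge1/4)\ge e^{-C\omega K}/16$. The gradient of $\log Y$ in $Z$ is an average of the vectors $m$, so $\log Y$ is $\sqrt{CK}$-Lipschitz. By Gaussian concentration,
\[
\PP(|\log Y-\PE\log Y|\ge r)\le2e^{-r^2/(2CK)}.
\]
Comparing the two bounds and using $\omega K\to\infty$ gives $\PE\log Y\ge-C\sqrt\omega K$. A second use of concentration, with $r=\sqrt\omega K$, gives $\log Y\ge-C\sqrt\omega K$ with high probability. The claim again follows from (\ref{eq:ZY}). \qed

\subsection{Proof of Proposition \ref{prop:N}}\label{sec:pf:N}
We take $n$ large throughout. The constants in the conclusions of Lemma \ref{lem:orbit}, and hence $C_\star$, depend only on $(A,Q,v,\gamma)$. In particular they do not depend on $s$.

Let $V$ be the range of $A^{\mathsf T}$. Both $g$ and $g_W$ depend on $y$ only through $u=\gamma A^{\mathsf T}y/v^2\in V$, and we regard them as functions of $u$. In this subsection $x_k$ denotes the $k$th iterate:
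\[
x_0=0,\qquad z_k=Bx_{k-1}+u,\qquad x_k=H_W(z_k),\qquad g_W(u)=x_{D'}.
\]
Write $\bar z_k,\bar x_k$ for the iterates with $P$ in place of $H_W$, and set $\varrho=\|P\|<1$. Then $\bar z_k=\sum_{j<k}(BP)^ju$ and $|\bar x_k-g(u)|\le\varrho^k|g(u)|$.

The random input $U$ is a nondegenerate centered Gaussian vector in $V$. Choose $R_0=C\sqrt{\log n}$ with $\PP(|U|>R_0)\le n^{-2}$, and put $R=(2R_0+2)/(1-\varrho)$.

Let $e$ attain the maximum defining $\sigma_\star$, with $PBe=\varrho_0e$. If $Ae\ne0$, set $a=e$ and $\varrho_1=\varrho_0$. Otherwise choose a unit eigenvector $e'$ of $PB$ with $Ae'\ne0$ and $\ip{e'}{Be}\ge0$. Let $\varrho_1$ be its eigenvalue and set $a=e+e'$; in this case $e$ is orthogonal to $V$. In both cases $0<\varrho_0,\varrho_1\le\varrho$, $|a|\le2$, $Aa\neq0$ and $b_0:=\ip{a}{Be}>0$. Since $(BP)^{\mathsf T}=PB$,
\begin{equation}\label{eq:line}
\ip{a}{\bar z_k}=(1-\varrho_1^k)\,\zeta_\infty(u),\qquad
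\zeta_\infty(u):=\frac{\ip{a}{u}}{1-\varrho_1},\qquad u\in V.
\end{equation}
Fix a unit vector $w\in V$ with $\ip{a}{w}>0$.

\subsubsection{A stable sawtooth network}
Let $\mathsf{tri}$ be the $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. In case I put $\ell=\alpha$ and $\eta=\ell/s^2$. In case II put $\ell=3R$, $\eta=2^{2-D}\ell$ and $s=\tau/\eta$, so that $s\ge n$. In both cases $\ell/\eta$ is an even integer, $\tau=s\eta$, and $\eta\ge n^{-2}$. Define
\[
\psi(\zeta)=\tau\,\mathsf{tri}(\zeta/\eta)\mathbf 1\{|\zeta|\le\ell\},\qquad
H^\star(z)=Pz+\psi(\ip{a}{z})\,e.
\]

\begin{lemma}\label{lem:net}
There is a cube $\mathcal B$ of side $\epsilon=n^{-C}\le n^{-4}$ in a coordinate subspace of $\RR^q$, with bounded weights and biases of size $O(\sqrt{\log n})$, such that every $W\in\mathcal B$ has the following properties.
\begin{enumerate}
\item $|H_W(z)-H^\star(z)|\le n^{-3}$ for $|z|\le R$.
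\item Every segment $[z,z']$ in $\{|z|\le R,\ |\ip{a}{z}|\le\ell-\eta\}$ splits into at most $3+|\ip{a}{z-z'}|/\eta$ intervals. On each, $H_W$ agrees with an affine map with matrix $\pm s\,ea^{\mathsf T}+M$, where $\|M\|\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first represent $H^\star$ exactly on the ball. The $d$ units $(z^{(j)}+R+1)_+$ carry the coordinates of $z$. They are copied through the hidden layers and produce $Pz$ at the output. Their pre-activations are at least one. Write $\zeta=\ip{a}{z}$, and call the odd multiples of $\eta$ kinks.

In case I, $\psi$ is a linear combination of $s^2+2$ units $(\zeta-\zeta')_+$, with coefficients at most $2s$ in size. Here $\zeta'$ ranges over $\pm\ell$ and the kinks between them. Any further hidden layer copies these units after adding one, and the output bias removes the added constants.

In case II, use the tent map
\[
T(t)=1-2|t|=2(t+2)_+-4t_+-3,\qquad|t|\le1.
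\]
On the ball, $\psi(\zeta)=\tau T^{D-1}(t)$ with $t=(\zeta+\eta)/(2\ell)$. This takes two units per layer, one of which has pre-activation at least one. The other has pre-activation $T^j(t)$, for $0\le j\le D-2$. It vanishes at $0$ if $j=0$ and at the odd multiples of $2^{-j}$ otherwise. These zero sets are disjoint and together give the kinks. Also, $|T^j(t)|$ is at least the distance from $t$ to the zeros of $T^j$.

In both cases, within the region in (2), exactly one unit switches at each kink. At any point of this region, all units except the one attached to a nearest kink have pre-activation at least $n^{-2}/2$ in absolute value.

Set the parameters of unused units to zero, and let the others vary in a cube of side $\epsilon$ around the values just described. The width and weights are bounded, and there are $O(\log n)$ layers. So the pre-activations and outputs on the ball are $n^{C}$-Lipschitz in the parameters. The same is true of the matrix associated with any fixed activation pattern. Taking $\epsilon$ to be a sufficiently small power of $n$ makes all these quantities change by at most $n^{-3}$. This proves (1).

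At a point of the region in (2), the perturbed pattern is therefore one of the two original patterns adjacent to a nearest kink. The corresponding original matrices are $P\pm s\,ea^{\mathsf T}$. At most $3+|\ip{a}{z-z'}|/\eta$ such patterns occur along the segment. The inputs with a given pattern form a convex set, which proves (2).
\end{proof}

\subsubsection{Oscillation of the unrolled network}
For $W\in\mathcal B$, put $\zeta_k=\ip{a}{z_k}$ and
\[
\phi_W(u)=\sum_{D'/2<k\le D'}\varrho_0^{D'-k}\psi(\zeta_k(u)).
\]
Let $C_1=1+4/(1-\varrho)$ and $\mathcal C=\{u\in V:|u|\le2R_0,\ |\zeta_\infty(u)|\le\ell-C_1\tau\}$.

\begin{lemma}\label{lem:orbit}
Let $s\ge s_0$, $D'\ge C\log n$ and $W\in\mathcal B$.
\begin{enumerate}
\item For $|u|\le2R_0$, we have $|\delta_W(u)-\phi_W(u)e|\le Cn^{-3}$ and $|\phi_W(u)|\le C\tau$. If also $|\zeta_\infty(u)|\ge\ell+C_1\tau$, then $\phi_W(u)=0$.
\item Let $I\subset\mathcal C$ be a segment parallel to $w$ of length $2^{-D'}$. The mean of $\phi_W$ over $I$ is at most $C\tau/s$ in absolute value, and $|\phi_W|\ge c\tau$ on at least half of $I$.
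\end{enumerate}
\end{lemma}
\begin{proof}
As long as $|z_k|\le R$,
\[
x_k-\bar x_k=PB(x_{k-1}-\bar x_{k-1})+\psi(\zeta_k)e+r_k,\qquad|r_k|\le n^{-3}.
\]
Induction gives $|x_k-\bar x_k|\le2\tau/(1-\varrho)$ and $|z_k|\le R$ for every $k$. By (\ref{eq:line}),
\begin{equation}\label{eq:track}
|\zeta_k-(1-\varrho_1^k)\zeta_\infty(u)|\le(C_1-1)\tau.
\end{equation}
Our condition on $D'$ ensures $\varrho^{D'/2}R\le n^{-3}$. Summing the recursion, with $PBe=\varrho_0e$, gives the two bounds in (1). If $|\zeta_\infty(u)|\ge\ell+C_1\tau$, then (\ref{eq:track}) gives $|\zeta_k|\ge\ell$ for $k>D'/2$. Hence $\phi_W(u)=0$.

For (2), note that (\ref{eq:track}) keeps every orbit started in $\mathcal C$ inside the region of Lemma \ref{lem:net}(2). Start with the partition $\mathcal P_1=\{I\}$. Obtain $\mathcal P_{k+1}$ by splitting each interval of $\mathcal P_k$ as that lemma splits its image under $z_k$. Then $x_k$ and $z_{k+1}$ are affine on each interval of $\mathcal P_{k+1}$. A dot denotes the derivative along $w$.

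Set $C_0=\max(1/\ip{a}{w},4/b_0)$. We claim that
\begin{equation}\label{eq:cone}
\max(1,|\dot z_k|)\le C_0|\dot\zeta_k|,\qquad
|\dot\zeta_{k+1}|\ge\tfrac12sb_0|\dot\zeta_k|.
\end{equation}
The first inequality holds at $k=1$ because $\dot z_1=w$. If it holds at $k$, then Lemma \ref{lem:net}(2) gives
\begin{equation}\label{eq:der}
\dot x_k=\pm s\dot\zeta_ke+r,\qquad
\dot z_{k+1}=\pm s\dot\zeta_kBe+r',\qquad
|r|,|r'|\le3C_0|\dot\zeta_k|.
\end{equation}
For $s_0$ large, this implies the second inequality in (\ref{eq:cone}). It also gives $|\dot z_{k+1}|\le2s|\dot\zeta_k|\le C_0|\dot\zeta_{k+1}|$, which completes the induction.

Define $\Gamma_k=\sum_{I'\in\mathcal P_k}1/|\dot\zeta_k|_{I'}$, where the subscript indicates the value on $I'$. Each $I'$ splits into at most $3+|I'|\,|\dot\zeta_k|_{I'}/\eta$ pieces. Therefore
\begin{equation}\label{eq:split}
\sum_{I''\in\mathcal P_{k+1}}\frac1{|\dot\zeta_k|_{I''}}\le3\Gamma_k+\frac{|I|}\eta.
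\end{equation}
If $s\ge24/b_0$, then (\ref{eq:cone}) gives $\Gamma_{k+1}\le\Gamma_k/4+2|I|/(b_0\tau)$. Since $\Gamma_1\le C_0$ and $|I|=2^{-D'}$,
\[
\Gamma_k\le C|I|/\tau\qquad\text{for }k>D'/2.
\]
The integral of $\psi$ over any interval is at most $\tau\eta$ in absolute value. Changing variables on each piece, we obtain
\[
\Big|\int_I\psi(\zeta_k)\Big|\le\tau\eta\,\Gamma_k\le C\eta|I|.
\]
Summing over $k$ with the weights $\varrho_0^{D'-k}$ proves the bound on the mean.

Finally, $g$ is a fixed linear map, so (\ref{eq:cone}) and (\ref{eq:der}) give $|\dot\delta_W|\ge s|\dot\zeta_{D'}|/2$ on each interval of $\mathcal P_{D'+1}$, for $s_0$ large. By (\ref{eq:split}), the part of $I$ where $|\delta_W|\le c\tau$ has length at most
\[
\frac{4c\tau}{s}\Big(3\Gamma_{D'}+\frac{|I|}\eta\Big)\le Cc|I|.
\]
Take $c$ small and apply (1).
\end{proof}

\subsubsection{Randomizing the biases}
For $\lambda>0$ and $b\in V$, define $W^{\lambda,b}$ as follows. Add $W_1b$ to the first bias vector, where $W_1$ is the first weight matrix, and then divide all biases by $\lambda$. Homogeneity of the ReLU gives $H_{W^{\lambda,b}}(z)=\lambda^{-1}H_W(\lambda z+b)$. Since $x_0=0$, induction over the iterations gives the exact identity
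\begin{equation}\label{eq:sym}
g_{W^{\lambda,b}}(u)=\lambda^{-1}g_W(\lambda u+b).
\end{equation}
Draw $W$, $\lambda$ and $b$ independently and uniformly from $\mathcal B$, $[1,1+\epsilon]$ and $\{b\in V:|b|\le\epsilon\}$. Put $\mathsf Y_0=\{|u|\le R_0\}$, and let $\nu$ be the law of $(W^{\lambda,b},\varphi)$, where
\[
\varphi(u)=\phi_W(\lambda u+b)\mathbf 1_{\mathsf Y_0}(u).
\]
Let $\mathcal O$ be the subset of $\mathsf Y_0$ where $|\zeta_\infty|\le\ell+(C_1+1)\tau$. Let $\mathcal I$ be the subset where $|\zeta_\infty|\le\ell-(C_1+1)\tau$. Then
\begin{equation}\label{eq:collar}
\PP(U\in\mathcal O)\le C\alpha,\qquad
\PP(U\in\mathcal O\setminus\mathcal I)\le C\alpha/s.
\end{equation}
In case I this holds because $\zeta_\infty(U)$ has a bounded density. In case II it holds because $\mathcal I=\mathcal O=\mathsf Y_0$. Note also that $|\lambda u+b-u|\le n^{-3}$ on $\mathsf Y_0$.

\emph{Condition N(1).} For fixed $(\lambda,b)$, the map $W\mapsto W^{\lambda,b}$ is linear and triangular on the coordinate subspace of Lemma \ref{lem:net}. Its determinant is at least $2^{-q}$. So $W^{\lambda,b}$ has density at most $(2/\epsilon)^q$ on that subspace, and its entries are $O(\sqrt{\log n})$. The prior selects this subspace with probability at least $(1+q^{\mathsf u+1})^{-q}$. Its Gaussian density at the points in question is at least $e^{-Cq\log n}$. This gives $J=Cq\log n$. The bound $|\delta_{W^{\lambda,b}}-\varphi e|\le n^{-2}$ follows from (\ref{eq:sym}), the linearity of $g$, and Lemma \ref{lem:orbit}(1).

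\emph{Condition N(2).} The bound on $|\varphi|$ follows from Lemma \ref{lem:orbit}(1). Cut every line in $V$ parallel to $w$ at the points where $\ip{w}{u}\in2^{-D'}\mathbb Z$. Call a resulting segment good if it lies in $\mathcal C$. The set $\{u\in V:|u|\le1,\ |\zeta_\infty(u)|\le\ell/2\}$ has volume at least $c\alpha$. For $s_0$ large, every segment meeting it is good and lies in the ball of radius $2$. The density of $\lambda U+b$ is bounded below on that ball. Lemma \ref{lem:orbit}(2) and Fubini's theorem give $\PE_y\varphi^2\ge c\alpha\tau^2$.

\emph{Condition N(3).} Fix $W$ and $h$. We may assume that $h$ vanishes outside $\mathsf Y_0$. On each good segment, let $\chi$ be $\phi_W$ minus its mean over the segment. Set $\chi=0$ elsewhere. Its primitive $X$ along $w$ is supported in $\mathcal C$ and is bounded by $C2^{-D'}$. Hence
\[
\|\chi\|_2\|X\|_2\le CR_0^d\,2^{-D'}.
\]
On $\mathsf Y_0$, Lemma \ref{lem:orbit} gives
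\[
|\varphi(u)-\chi(\lambda u+b)|\le\frac{C\tau}s\mathbf 1_{\mathcal I}(u)+C\tau\mathbf 1_{\mathcal O\setminus\mathcal I}(u).
\]
By (\ref{eq:collar}), $\PE_y[\varphi h]$ thus differs from $\PE[\chi(\lambda U+b)h(U)]$ by at most $C\alpha\tau/s$, for every $(\lambda,b)$ in our range. The density of $(\lambda,b)$ is at most $C\epsilon^{-d-1}$, and $\alpha\tau/s\ge n^{-3}$. Lemma \ref{lem:hash} and Markov's inequality give
\[
\PP_{\lambda,b}\Big(\big|\PE[\chi(\lambda U+b)h(U)]\big|>\frac{\alpha\tau}s\Big)\le n^C2^{-D'}.
\]
This is at most $e^{-D'/4}$ once $D'$ exceeds a sufficiently large multiple of $\log n$. Averaging over $W$ completes the proof of Proposition \ref{prop:N}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf:upper}
Use only the $d$ carrier units in the proof of Lemma \ref{lem:net}. This gives a set of parameters of prior mass at least $e^{-CD\log n}$ on which $|H_W(z)-Pz|\le n^{-3}$ for $|z|\le R$. The recursion in Lemma \ref{lem:orbit}, with $\psi=0$, gives $|\delta_W|\le Cn^{-3}$ on $\mathsf Y_0$. With high probability, $L\ge-1$ on this whole set, and so $\Z\ge e^{-Ct}$. It remains to bound $\Z(S>r)$ for each of the three radii.

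The first bound follows from (\ref{eq:first}) and Markov's inequality.

For the third, put $T=\sum_i\ip{\xi_i}{\Sigma^{-1}\xi_i}-nd$. Then $T\le\sqrt{nt}$ with high probability. For $\theta>0$, a Gaussian integral and the inequality $\theta-\log(1+\theta)\le\theta^2/2$ give
\[
\PE\big[e^{L(W)-\theta T/2}\,\big|\,y_{1:n}\big]
\le\exp\Big(\frac{nd\theta^2}4-\frac{1+\theta-\beta}{1+\theta}\,\frac{S(W)}{2\sigma^2}\Big).
\]
Take $\theta=2(\beta-1)_++\sqrt{t/n}$. Then $\theta\le C$, $1+\theta-\beta\ge\theta/2$ and $t\le n\theta^2$. By Markov's inequality, with high probability $\Z(S>r)\le\exp(Cn\theta^2-c\theta r)$. Now let $r$ be a large multiple of $n\theta$.

For the second bound we use Warren's theorem in the form given in \cite{GJ}: a family of $M\ge q$ polynomials of degree at most $k$ in $q$ variables has at most $(8\mathrm ekM/q)^q$ sign vectors in $\{-1,0,1\}^M$.

Fix $y_{1:n}$. At each input the unrolled network evaluates at most $pDD'$ ReLUs. For each $i$ and each activation pattern, the pre-activations and the coordinates of $\delta_W(y_i)$ are polynomials in $W$ of degree at most $DD'$. Collect all these pre-activations, together with all these coordinates shifted by $j/n^2$ for $|j|\le4n^3+1$. Their signs determine the actual activation patterns. When $S(W)\le16n^2$, they also determine $(\delta_W(y_i))_i$ rounded down to the grid $n^{-2}\mathbb Z^{nd}$. Since $q\le CD$ and $D'\ge\log n$, there are at most $\exp(CD^2D')$ rounded vectors.

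Write $\xi$ for the stacked residuals. By a union bound, with high probability $|\xi|\le n$ and every rounded vector $\delta$ satisfies $\ip{\xi}{\delta}\le C|\delta|\sqrt{D^2D'+t}$. Rounding changes the norm and the inner product by at most one. Hence
\[
L(W)\le-\frac{S(W)}{4\sigma^2}+C(D^2D'+t)
\]
whenever $S(W)\le16n^2$. For larger $S(W)$ the same inequality follows from $|\xi|\le n$. Integrating over $\{S>r\}$ proves the second bound. \qed

\subsection{Proof of Theorem \ref{thm:cold}}\label{sec:pf:cold}
The upper bound is Theorem \ref{thm:upper} with $t=D\log n$.

Put $N=D'\wedge n$. Apply case I of Proposition \ref{prop:N} with $\alpha=(N/n)^{1/3}$. Then
\[
K=N/s^2,\qquad 1/s\le\omega\le2/s,\qquad\Delta=1-\sigma^2/\sigma_\star^2>0.
\]
The constants $c,C$ in Theorem \ref{thm:gen} do not depend on $s$. We can therefore fix an even $s\ge s_0$ so large that $K\le cE$ and $C\sqrt\omega\le c\Delta/2$. Set $p_0=2d+s^2+2$. Since $q$ is fixed, $J=O(\log n)$. If $D'$ exceeds a large multiple of $\log n$, Theorem \ref{thm:gen}(1) gives a constant $c_2>0$ such that
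\begin{equation}\label{eq:evidence}
\Z\ge e^{3c_2N}\quad\text{with high probability.}
\end{equation}
By (\ref{eq:first}), $\PE\Z(S\le cN)\le e^{c_2N}$ for $c$ small. Markov's inequality proves the lower bound in the empirical norm.

For the population norm, write $L=\sum_iL_i$, with one term per observation, and put
\[
X_i=\exp\Big(\frac{|\xi_i|^2}{2\sigma^2\beta'}\Big).
\]
Completing the square gives $L_i\le|\xi_i|^2/(2\sigma^2)$, that is, $e^{L_i}\le X_i^{\beta'}$. Since $\beta'>\beta$, we have $\PE[(1+|\xi_i|^4)X_i]<\infty$.

Let $T=C_2n/N$. The sum of $|\xi_i|^2/(2\sigma^2)$ over the indices with $X_i>T$ has mean and variance at most $CN/C_2$. For $C_2$ large, it is at most $c_2N$ with high probability. This bounds the contribution of these indices to $L(W)$ for all $W$ at once.

For the other indices, fix $W$ and $y_i$, and write $\delta=\delta_W(y_i)$. We claim that
\[
\PE\big[(e^{L_i}-1)\mathbf 1\{X_i\le T\}\,\big|\,y_i\big]\le CT^{\beta'-1}|\delta|^2.
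\]
If $|\delta|\le1$, the symmetry of $\xi_i$ bounds the left side by $\PE[\cosh(\ip{\xi_i}{\delta}/\sigma^2)-1]\le C|\delta|^2$. If $|\delta|>1$, it is at most $T^{\beta'-1}\PE X_i$. This proves the claim. By independence,
\[
\PE\exp\Big(\sum_{i:X_i\le T}L_i\Big)\le\exp\big(CnT^{\beta'-1}\|\delta_W\|_{L^2}^2\big).
\]
For $c'$ small, this is at most $e^{c_2N}$ on the deterministic set $\{\|\delta_W\|_{L^2}^2\le c'(N/n)^{\beta'}\}$. With high probability, that set therefore contributes at most $e^{5c_2N/2}$ to $\Z$. Comparison with (\ref{eq:evidence}) finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:crit}}\label{sec:pf:crit}
Apply case II of Proposition \ref{prop:N} with $\tau^2=c_0N/n$. Then $K=c_0N$, $J\le C\log^2n$, and
\[
\omega K\le K/n+K^2/n\le c_0^2+o(1).
\]
For $c_0$ small, Theorem \ref{thm:gen}(2) applies with $\Delta=1-\sigma^2/\bar\sigma^2$. With probability at least $0.95-o(1)$,
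\[
\Z(S\ge c_3N)\ge\exp(c_3\Delta N-C\log^2n).
\]
If $\sigma=\bar\sigma$, then $\PE\Z\le1$ by (\ref{eq:first}). So $\Z\le n$ with high probability, which proves (1).

For (2), note that $\beta-1\le4\Delta$. For $c$ small, (\ref{eq:first}) gives $\Z(S<cN)\le n\,e^{c_3\Delta N/2}$ with high probability. The ratio of the two bounds is at most $1/n$ once $\Delta N$ exceeds a large multiple of $\log^2n$. \qed

\subsection{Proof of Theorem \ref{thm:warm}}\label{sec:pf:warm}
Let $\mathcal N$ consist of the parameters obtained by changing each nonzero entry of $W_\star$ by at most $\epsilon'=\epsilon/(2R(6q)^D)$. Then
\[
-\log\Pi_0(\mathcal N)\le Cs_\star\big(D\log q+\log(R/\epsilon)\big).
\]
On $\mathcal N$, each weight matrix and bias vector has norm at most $2\sqrt q$. For $|z|\le R$, the output of layer $j$ thus has norm at most $(R+1)(3\sqrt q)^j-1$. Changing one layer at a time gives
\[
|H_W(z)-H_{W_\star}(z)|\le D(3\sqrt q)^D(R+1)\epsilon'\le\epsilon.
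\]
So $H_W$ is within $2\epsilon$ of the proximal map on the ball.

Let $d_k$ be the distance between the $k$th learned iterate and the $k$th exact iterate at input $y_i$. The gradient step is nonexpansive. If $d_k\le1$, the network is therefore next evaluated inside the ball, and $d_{k+1}\le\varrho d_k+2\epsilon$. By induction, $d_k\le2\kappa\epsilon\le1$ for all $k\le D'$. This step uses only the stability of the exact algorithm, and needs no Lipschitz bound on $H_W$.

Thus $|\delta_W(y_i)|\le r:=\varpi+2\kappa\epsilon$ on $\mathcal N$. Let $\bar\delta_i$ be the mean of $\delta_W(y_i)$ under $\Pi_0(\cdot|\mathcal N)$. By Jensen's inequality,
\[
\log\Z\ge\log\Pi_0(\mathcal N)+\frac1{\sigma^2}\sum_i\ip{\xi_i}{\bar\delta_i}-\frac{nr^2}{2\sigma^2}.
\]
With probability at least $1-1/q$, the sum is at least $-\bar\sigma r\sqrt{2n\log q}$. For fixed $S_0$, (\ref{eq:first}) shows that with probability at least $1-1/q$,
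\[
\Z(S>S_0)\le q\exp\Big(-\frac{(1-\beta)S_0}{2\sigma^2}\Big).
\]
Taking $S_0=C\,[nr^2+\log q-\log\Pi_0(\mathcal N)]$ gives the result. \qed

\end{document}
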